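# Safe Exploration of Random Terrain Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must keep a way home has fewer options than one that may gamble, so one expects it to explore less. Moldovan and Abbeel observed the opposite in random grid worlds, but only against particular unsafe heuristics. We ask how a safe explorer compares with the *best possible* explorer carrying the same sensor. We study planar terrain with independent heights and walls, a climbing limit $\theta$ and a sensor range $R$. Let $\theta_c$ be the climbing limit above which an omniscient agent can travel indefinitely. For every $\theta>\theta_c$ and all sufficiently large $R$, a simple explorer that takes no risk is asymptotically optimal: provided it can get away from home, no explorer visits or uncovers a larger fraction of the world. We also show that the threshold for unbounded exploration lies between $\theta_c+e^{-CR}$ and $\theta_c+C/\log R$ at every safety level, and that the fraction of cells lost relative to omniscience is $e^{-\Theta(R)}$.

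## 1 Introduction

A hiker who comes to a ledge looks for a way back up before jumping down. If she sees none, she walks on, and may miss a valley that had a perfectly good exit. A bolder hiker sees that valley, and perhaps the next, but sooner or later lands in one with no exit. A hiker who weighs the odds carefully might hope to do better than both.

Moldovan and Abbeel (2012) formalized the first attitude by calling a policy safe if it preserves the ability to return home. In their experiments on random terrain, the safety constraint increased the fraction of the map uncovered. Their baselines, however, were exploration-bonus methods that ignore traps. This leaves open whether safety is a good way to explore or merely better than those methods.

Our first contribution answers this question for a continuous-height version of their grid world. Outside a window of climbing limits that shrinks as the sensor range grows, calculated risks do not increase the fraction explored (Theorem 1). Our second contribution locates the transition to unbounded exploration (Theorem 2). Every supercritical terrain can be explored without risk using some finite sensor. Yet for every finite sensor there is a supercritical terrain that defeats all explorers. Our third contribution is the rate at which coverage approaches that of an omniscient agent (Theorem 3).

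Turchetta et al. (2016) prove that their algorithm explores a safely reachable set, defined by iterating reachability and return operators. Our algorithm is a noiseless iteration of the same kind. What is new is the benchmark, which includes unsafe policies. Karaman and Frazzoli (2012) establish a phase transition for flight through a random forest known to the planner. They note that their criterion need not apply under limited perception.

Without walls, our graph of feasible moves is the lightning model of Campbell, Deane and Quas (2022), who show that it has a nontrivial transition. Strongly connected clusters in models with randomly directed edges are studied by de Noronha et al. (2018) and Liu et al. (2026). These works concern which paths exist. We need to know which paths an agent can verify before committing to them.

Our events are not monotone in the heights, so the Harris–FKG inequality is unavailable. Following Muirhead et al. (2020), we replace it by small parameter increases and union bounds. We also adapt the path-length argument of Bollobás and Riordan (2006), the digit encoding of Bourgain et al. (1992), averaging over translations in the spirit of Benjamini et al. (2003), and the differential inequality method of Aizenman and Grimmett (1991).

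## 2 Notation and Assumptions

The states, or *cells*, are the points of $\mathbb Z^2$, and home is the origin. Each cell $x$ has a height $H_x$, uniform on $[0,1]$, and is a wall with probability $w$. All these variables are independent, and their law is the agent's prior belief. We fix $0<w<1-p_c$, where $p_c\approx0.593$ is the site percolation threshold of $\mathbb Z^2$.

A move from $x$ to one of its four neighbors $y$ is *open* if neither cell is a wall and
$$H_y\le H_x+\theta .$$
Here $\theta\in[0,1]$ is the climbing limit. Attempting a closed move has no effect. A *path* is a sequence of consecutive open moves. A *communicating class* is a maximal set of mutually reachable cells.

Let $B(x,r)$ be the $\ell^\infty$ ball of radius $r$ about $x$, and let $B_n=B(0,n)$. An agent at $x$ sees the heights and walls in $B(x,R)$, where $R\ge1$ is an integer. We write $N(V)=\bigcup_{x\in V}B(x,R)$. An *explorer* is any policy, possibly randomized, that depends only on what has been seen so far.

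Let $\theta_c$ be the infimum of the $\theta$ for which, with positive probability, infinitely many cells are reachable from home. Then
$$\frac1{3e}\le\theta_c\le \frac{p_c}{1-w}<1 .$$
For the upper bound, non-wall cells of height at most $\theta$ can be crossed in every direction. For the lower bound, a self-avoiding sequence $x_0,\dots,x_n$ is a path only if $H_{x_i}-i\theta$ is nonincreasing. This has probability at most $(1+n\theta)^{n+1}/(n+1)!$, and there are at most $4\cdot3^{n-1}$ such sequences from home.

Positive constants $c,C$ may change from line to line. They depend only on $w$ unless stated otherwise.

## 3 Problem Formulation

### 3.1 Exploration Objective

An explorer $\pi$ visits a set $\mathrm{Vis}(\pi)$ and uncovers $N(\mathrm{Vis}(\pi))$. We ask whether these sets are infinite, and what fraction of a large box they occupy. The *density* of a set $V$ is $\lim_n|V\cap B_n|/|B_n|$. We do not charge for time.

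### 3.2 Safety Constraint

As in Moldovan and Abbeel (2012), an explorer is *$\delta$-safe* if, when it is recalled at a given random time, some return policy brings it home with probability at least $\delta$. The return policy may use the observations collected so far. Every explorer is $0$-safe. An explorer that always knows a path home is $1$-safe for every recall time.

Let $\theta_R^\delta$ be the infimum of the $\theta$ at which some $\delta$-safe explorer of range $R$ visits infinitely many cells with positive probability. Thus $\theta_c\le\theta_R^0\le\theta_R^\delta\le\theta_R^1$.

### 3.3 Counter-Examples

Three examples limit what can be true.

First, safety is not free from every home. If home is a peak more than $\theta$ above its neighbors, a $1$-safe explorer cannot leave. Another explorer may step off once and behave cautiously afterwards.

Second, a way home may exist without being verifiable. Consider a long walled corridor that is entered by dropping from a ledge and has its exit out of sight. An omniscient agent knows whether to enter, but an explorer must gamble. Such corridors give our lower bounds.

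Third, the terrain must not have an overall slope. Remove the walls, take $\theta<1$, and subtract $2i$ from the heights in column $i$. One can then walk east forever. Every communicating class is a finite part of one column, so no sensor permits unbounded $1$-safe exploration.

## 4 Guaranteed Safe, Asymptotically Optimal Exploration

The following explorer makes an excursion only when it has already seen all of it.

> **Algorithm 1: Cautious exploration from $v$**
>
> Set $V_0=\{v\}$. For $i=0,1,2,\dots$:
>
> 1. Form $V_{i+1}$ by adding to $V_i$ all cells on paths that start and end in $V_i$ and lie in $N(V_i)$.
> 2. Visit every cell of $V_{i+1}$ without leaving $V_{i+1}$.

By induction, $V_{i+1}$ is finite, strongly connected, and entirely seen once $V_i$ has been visited. The algorithm is therefore $1$-safe.

Call a set $V$ *saturated* if it contains every path that starts and ends in $V$ and lies in $N(V)$. The algorithm visits exactly $\mathrm{cl}(v)=\bigcup_iV_i$, the smallest saturated set containing $v$. The next theorem, proved in the appendix, compares this set with what any other explorer can achieve.

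**Theorem 1.** *Suppose that either $\theta>\theta_c$ and $R\ge e^{C/(\theta-\theta_c)}$, or $\theta>p_c/(1-w)$ and $R\ge1$. There is a random set $\mathcal S$, of almost surely constant density $\rho_R>0$, with the following properties.*

*(a) With positive probability, Algorithm 1 visits infinitely many cells. Almost surely on that event, it visits all of $\mathcal S$.*

*(b) Taking the supremum over all explorers of range $R$, safe or not,*
$$\sup_\pi \mathbb E\,\big|(\mathrm{Vis}(\pi)\setminus\mathcal S)\cap B_n\big|=o(n^2),\qquad
\sup_\pi \mathbb E\,\big|(N(\mathrm{Vis}(\pi))\setminus N(\mathcal S))\cap B_n\big|=o(n^2).$$

The competitor in (b) may depend on $n$. In particular, it may be the Bayes-optimal policy for uncovering $B_n$. Risk can help an agent reach $\mathcal S$, as in the first counter-example, but it adds only a vanishing fraction of the world beyond $\mathcal S$.

The reason is that $\mathcal S$ cuts the plane into finite holes. The unseen part of a hole can be inspected only from inside, and entering is a gamble. Gaining a positive fraction of the world would require surviving many gambles of comparable risk. Most of the work lies in showing that the holes are finite when $\theta$ is just above $\theta_c$.

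## 5 The Effect of the Sensor Range

We next compare explorers with an omniscient agent, beginning with the climbing ability they need.

**Theorem 2.** *For every $R\ge2$ and every $\delta\in[0,1]$,*
$$\theta_c+e^{-CR}\ \le\ \theta_R^\delta\ \le\ \theta_c+\frac{C}{\log R}.$$

So for each $R$ there are terrains on which every explorer of range $R$ visits finitely many cells, while Algorithm 1 with a longer sensor can explore indefinitely. It also follows that return policies matter. Using only moves whose reverse is open requires range $1$, so that rule fails on some terrains that can be explored safely by way of longer return paths.

We now fix the climbing limit and compare coverage. Let $\rho_\infty$ be the probability that the communicating class of home is infinite.

**Theorem 3.** *Let $\theta_c<\theta<1$. Almost surely, the largest density of a set visited by a single path is $\rho_\infty$. There are $c,C>0$, depending on $\theta$ and $w$, such that for all large $R$,*
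$$e^{-CR}\le\rho_\infty-\rho_R\le e^{-cR}.$$
*Moreover, the probability that home lies in an infinite class but Algorithm 1 visits finitely many cells is at most $e^{-cR}$.*

## 6 Discussion

In this model, the asymptotic coverage of a successful explorer is determined by its sensor, and accepting risk does not raise it. Several questions remain open.

- Theorem 1 does not cover the window between the bounds of Theorem 2. In particular, we do not know whether $\theta_R^0=\theta_R^1$.
- Those two bounds are far apart, and we do not claim that either is sharp.
- The original experiment used five height levels. Our proofs use a continuous climbing limit, as well as the planarity of the four-neighbor grid. Discrete heights, diagonal moves and noisy sensors are not covered.

## References

Aizenman, M. and Grimmett, G. Strict monotonicity for critical points in percolation and ferromagnetic models. *J. Stat. Phys.*, 1991.

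Benjamini, I., Kalai, G., and Schramm, O. First passage percolation has sublinear distance variance. *Ann. Probab.*, 2003.

Bollobás, B. and Riordan, O. The critical probability for random Voronoi percolation in the plane is 1/2. *Probab. Theory Related Fields*, 2006.

Bourgain, J., Kahn, J., Kalai, G., Katznelson, Y., and Linial, N. The influence of variables in product spaces. *Israel J. Math.*, 1992.

Campbell, J. T., Deane, A., and Quas, A. The lightning model. *J. Theoret. Probab.*, 2022.

de Noronha, A. W. T., et al. Percolation on isotropically directed lattice. arXiv:1808.06644, 2018.

Friedgut, E. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

Karaman, S. and Frazzoli, E. High-speed flight in an ergodic forest. arXiv:1202.0253, 2012.

Liggett, T. M., Schonmann, R. H., and Stacey, A. M. Domination by product measures. *Ann. Probab.*, 1997.

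Liu, Y., Rolla, L. T., and Shi, Y. Percolation on bidirected graphs. arXiv:2610.28762, 2026.

Moldovan, T. M. and Abbeel, P. Safe exploration in Markov decision processes. *ICML*, 2012.

Muirhead, S., Rivera, A., and Vanneuville, H. The phase transition for planar Gaussian percolation models without FKG. With an appendix by L. Köhler-Schindler. arXiv:2010.11770, 2020.

Russo, L. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete*, 1981.

Turchetta, M., Berkenkamp, F., and Krause, A. Safe exploration in finite Markov decision processes with Gaussian processes. *NIPS*, 2016.

## Appendix

### Conventions

Fix an integer $q$ such that $\kappa=1/q$ satisfies $3\kappa<\theta_c<1-3\kappa$. A non-wall cell has *level* $j\in\{1,\dots,q\}$ if its height is in $[(j-1)\kappa,j\kappa]$. Call $\theta$ *moderate* if $2\kappa\le\theta<1-2\kappa$. For moderate $\theta$, a move that rises by at most one level is open, and a move from level $1$ to level $q$ is closed.

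To *lower* a cell is to replace its height $H$ by $\kappa H$. This puts it at level $1$, can open only moves into it, and can close only moves out of it. To *raise* a cell is to replace $H$ by $1-\kappa(1-H)$. This puts it at level $q$ and has the opposite effects. If a map $\varphi$ lowers or raises $j$ specified cells, a change of variables gives
$$\mathbb P(\varphi^{-1}E)\le\kappa^{-j}\,\mathbb P(E).\tag{1}$$

Let $A$ depend on finitely many moves and be preserved by opening moves. A move is *pivotal* if $A$ holds with that move open and fails with it closed. The function $\theta\mapsto\mathbb P_\theta(A)$ is absolutely continuous, with derivative
$$\sum_e J_e,\qquad J_{(x,y)}=\int_0^{1-\theta}\mathbb P_\theta\big(x,y\text{ not walls},\ (x,y)\text{ pivotal}\ \big|\ H_x=h,\ H_y=h+\theta\big)\,dh.\tag{2}$$
Indeed, as $\theta$ increases, moves almost surely open one at a time. The term $J_e$ is the density of the event that $A$ begins to hold at the moment $e$ opens.

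### Proof of Theorem 1

Call a closed path *short* if its $\ell^\infty$ diameter is at most $R$. A *backbone* is a set $\mathcal B$, determined by the terrain equivariantly under a finite-index group of translations, such that almost surely:

- **(B1)** Any two cells of $\mathcal B$ are linked by a chain of short closed paths, consecutive ones sharing a cell.
- **(B2)** Every nearest-neighbor component of $\mathbb Z^2\setminus\mathcal B$ is finite.

Suppose $\theta>p_c/(1-w)$. Supercritical site percolation on $\mathbb Z^2$ has a unique infinite cluster, which contains a circuit around every finite set (Russo, 1981). So the infinite cluster of non-wall cells of height at most $\theta$ is a backbone for every $R\ge1$. The other case is covered by the following lemma, proved in the next subsection.

**Lemma 4.** *For $\theta>\theta_c$ there are $m$ with $5m\le e^{C/(\theta-\theta_c)}$ and a set $\mathcal B$ that is a backbone for every $R\ge5m$. For all $x$ and $d$, with probability at least $1-Ce^{-cd/m}$, some closed path in $\mathcal B\cap B(x,d)$ winds around $x$.*

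*Part (a).* A saturated set contains every short closed path that it meets. By (B1), the sets $\mathrm{cl}(v)$ with $v\in\mathcal B$ therefore contain $\mathcal B$ and all coincide. Call this set $\mathcal S$. By the ergodic theorem it has a constant positive density.

Some $\mathrm{cl}(v)$ is infinite, so by translation invariance $\mathrm{cl}(0)$ is infinite with positive probability. When it is infinite, it meets $\mathcal B$ by (B2), and hence contains $\mathcal S$.

*Part (b).* Fix a cell $v$ and an integer $k$, and put $V=\mathrm{cl}(v)$. Call the components of $\mathbb Z^2\setminus V$ *holes*, and call the cells outside $N(V)$ *hidden*. We use two facts.

First, a hidden cell $u$ can be seen only from its own hole, because $B(u,R)$ is connected and misses $V$.

Second, if all hidden cells of a hole are walls, an explorer that steps from $V$ into that hole never leaves it. Otherwise its excursion would be a path from $V$ to $V$ inside $N(V)$, contradicting saturation.

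Reveal everything that Algorithm 1 started at $v$ ever sees, and then run $\pi$ from the origin. Cells are revealed adaptively, so the unrevealed cells remain independent with their prior law. For the possibly infinite first stage this follows by passing to the limit.

Suppose $\pi$ is about to enter, for the first time, a hole with at most $k$ cells. By the first fact, all hidden cells of that hole are unrevealed. By the second, $\pi$ is trapped with conditional probability at least $w^k$. The expected number of such holes that $\pi$ visits is thus at most $1+w^{-k}$, where the $1$ allows for a hole containing the origin.

Let $\epsilon_k$ be the supremum over $x$ of the probability that $x$ lies in a component of $\mathbb Z^2\setminus\mathcal B$ with more than $k$ cells. By (B2) and equivariance, $\epsilon_k\to0$. Except with probability $\epsilon_k$, the backbone meets $B_k$, so that $\mathcal S=\mathrm{cl}(v)$ for some $v\in B_k$.

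By the first fact, both sets in (b) lie in the union of the holes of $\mathcal S$ visited by $\pi$. Separating holes with at most $k$ cells from larger ones, each expectation in (b) is at most
$$|B_k|\,k\,(1+w^{-k})+2\epsilon_k|B_n| .$$
This bound does not depend on $\pi$. Divide by $|B_n|$, let $n\to\infty$, and then let $k\to\infty$. ∎

### Proof of Lemma 4

We need two further lemmas. The first turns a connection of moderate probability into a very likely one, at the cost of a translation whose size does not depend on the size of the connection.

**Lemma 5.** *For $c_0,\eta>0$ there is $C=C(w,c_0,\eta)$ with the following property. Let $A$ be the event that a path within a finite set $\Omega$ leads from a set $Y$ to a disjoint set $Y'$. Suppose $\theta$ and $\theta+\varepsilon$ are moderate and $\mathbb P_\theta(A)\ge c_0$. Then, with $\mathbb P_{\theta+\varepsilon}$-probability at least $1-\eta$, a translate $A+v$ with $|v|_\infty\le e^{C/\varepsilon}$ occurs.*

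*Proof.* By (2), at some $\theta'\in[\theta,\theta+\varepsilon]$ we have $\sum_eJ_e\le1/\varepsilon$. By monotonicity it suffices to work at $\theta'$.

*Influence of heights.* Let $I_x^h$ be the probability that $x$ is not a wall and that $1_A$ is nonconstant in $H_x$, the other cells being fixed. This function of $H_x$ can jump only at the values $H_y\pm\theta'$, with $y$ adjacent to $x$. These values are almost surely distinct, and at a jump the corresponding move is pivotal. Hence $I_x^h\le\sum_{e\ni x}J_e$, and $\sum_xI_x^h\le2/\varepsilon$.

*Influence of walls.* Let $W_x$ be the event that $A$ holds but would fail if $x$ were a wall. Assume $x\notin Y$. The other case is symmetric, since $H\mapsto1-H$ reverses all moves.

On $W_x$, let $X$ be the set reachable from $Y$ within $\Omega\setminus\{x\}$. Raise $x$, and lower its neighbors in $X$ one at a time. Afterwards no open move leads from $X$ to $\Omega\setminus X$, so $A$ fails. One of these at most five height changes must have changed $1_A$. Summing over the possible sequences of changes and using (1),
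$$\mathbb P(W_x)\le C\sum_{|u-x|_1\le1}I_u^h .$$
Let $I_x$ be the probability that $1_A$ is nonconstant in the whole state of $x$. Then $(1-w)I_x\le I_x^h+\mathbb P(W_x)$, so $\sum_xI_x\le C/\varepsilon$.

*Reduction to few cells.* Encode cell $x$ by a uniform variable $U_x$. The cell is a wall if $U_x<w$, and otherwise has height $(U_x-w)/(1-w)$. As a function of $U_x$, the indicator $1_A$ has at most nine jumps. Flipping the $j$th binary digit of $U_x$ therefore changes $1_A$ with probability at most $18\cdot2^{-j}I_x$. The total influence of all digits is at most $C/\varepsilon$.

Friedgut's theorem (1998) states that a Boolean function of fair bits with total influence $I$ agrees, outside probability $\zeta$, with a Boolean function of $e^{O(I/\zeta)}$ bits. It applies here after fixing all sufficiently late digits at typical values. We obtain an event $G$, depending on a set $J$ of at most $e^{C/(\varepsilon\zeta)}$ cells, with $\mathbb P(A\triangle G)\le\zeta$. We may take $J$ nonempty.

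*Translation.* Choose greedily $k$ vectors $v_i$ of length at most $k|J|^2$ such that the sets $J+v_i$ are disjoint. The events $G+v_i$ are independent, so
$$\mathbb P(\text{no }A+v_i\text{ occurs})\le(1-c_0+\zeta)^k+k\zeta .$$
Take $k$ with $(1-c_0/2)^k\le\eta/2$, and then $\zeta=\min(c_0/2,\eta/(2k))$. ∎

The second lemma finds a rectangle that is crossed in its long direction. Its sides may be diagonal. A *frame* is one of the integer coordinate systems $(x_1,x_2)$ and $(x_1+x_2,x_1-x_2)$. In either frame, a move changes each coordinate by at most one. The law of the terrain is invariant under even translations, sign changes and exchange of the coordinates.

**Lemma 6.** *There are absolute constants $c_0,C_0$ such that, for $\theta>\theta_c$ and $L\ge1$, there are a frame and even integers $s\in[L,C_0L^3]$ and $b\in[s,C_0s]$ for which $[0,b+6s]\times[0,b]$ is crossed from left to right with probability at least $c_0$.*

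*Proof.* Let $u$ range over the unit vectors at multiples of $45^\circ$, and put $\|z\|=\max_u\langle z,u\rangle$. Write $O(z,r)$ for the balls of this norm. The *size* of a path is its diameter in this norm, which is the largest of its widths in the directions $u$. A path is *$t$-lopsided* if its width in some direction $u$ exceeds its width in the perpendicular direction $u^\perp$ by more than $t$.

*Claim.* If a path has size at least $d$ and has no $t$-lopsided subpath, where $t=d/(100k)$, then it contains $k$ non-overlapping subpaths of size at least $d/4$.

To see this, take a subpath of size $a\ge0.99d$. Trim it so that the displacement $\Delta$ between its endpoints satisfies $\langle\Delta,u\rangle=\|\Delta\|=a$ for some $u$. Testing $\Delta$ against $(u\pm u^\perp)/\sqrt2$ gives
$$|\langle\Delta,u^\perp\rangle|\le(\sqrt2-1)a .$$
The trimmed path is not lopsided, so it contains a subpath whose displacement $\Delta'$ has $|\langle\Delta',u^\perp\rangle|\ge a-t$. The displacements of the two remaining end pieces sum to $\Delta-\Delta'$. One of these pieces therefore has size at least
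$$\tfrac12\big((2-\sqrt2)a-t\big)\ge d/4 .$$
Keep that piece and repeat inside the middle subpath, whose size is at least $a-t$. The size stays at least $0.99d$ for $k$ rounds, which proves the claim.

*A recursion.* Let $E(z,n,\ell)$ be the event that a path of at most $\ell$ moves leads from $O(z,n)$ to the complement of $O(z,2n)$. It depends only on $O(z,3n)$. Denote its probability by $p(n,\ell)$.

Put $k=10^6$ and $t=30n/(100k)$. Let $\chi(n)$ be the probability that $O(0,300n)$ contains a $t$-lopsided path. With $K=405^4$, we have
$$p(100n,\ell)\le K\,p(n,\ell/k)^2+\chi(n),\qquad p(100n,\infty)\le K\,p(n,\infty)^2.\tag{3}$$
Indeed, take a path witnessing $E(0,100n,\ell)$, stopped when it leaves $O(0,200n)$. Consider its part up to the first exit from $O(0,130n)$, and its part from the last visit to $O(0,170n)$. Both have size at least $30n$.

If there is no lopsided path, the claim gives in each part a subpath of size at least $7n$ with at most $\ell/k$ moves. These witness $E(z_1,n,\ell/k)$ and $E(z_2,n,\ell/k)$ for some $z_1,z_2\in n\mathbb Z^2\cap B_{202n}$ with $\|z_1-z_2\|>6n$. There are at most $K$ such pairs, and for each pair the two events are independent. This gives the first inequality. The second follows in the same way without the claim.

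Fix $n_0\ge1$, let $n_j=100^jn_0$, and let $j_*$ be least with $100^{j_*}\ge49n_0^2$. Suppose that $\chi(n_j)\le1/(4K)$ for all $j<j_*$. Since $p(n_0,1)=0$, induction in (3) gives $p(n_j,k^j)\le1/(2K)$ for $j\le j_*$.

Now $k^{j_*}\ge49n_{j_*}^2\ge|O(0,3n_{j_*})|$, so the length restriction is vacuous at that scale. The second inequality in (3) then forces $p(n_j,\infty)\to0$, contradicting $\theta>\theta_c$. Hence $\chi(n)>1/(4K)$ for some $n\in[n_0,49n_0^3]$.

*A fixed rectangle.* Take $n_0$ to be a large constant multiple of $L$, and set $s=2\lfloor t/20\rfloor$ at this scale $n$. In one of the frames, the bounding rectangle of a lopsided path has sides differing by more than $t\ge10s$. Shrink its long range and enlarge its short range to multiples of $s$, changing each length by at most $2s$.

A subpath then crosses, lengthwise, a rectangle with corners in $s\mathbb Z^2$ and sides $b+6s$ and $b\ge s$. Since $n/s$ is bounded, so are $b/s$ and the number of possible rectangles. A union bound and symmetry complete the proof. ∎

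We now prove Lemma 4. Let $\varepsilon=\frac12\min(\theta-\theta_c,\kappa)$, and let $\eta$ be a small absolute constant. Apply Lemma 6 at $\theta_c+\varepsilon$, with $L$ twice the translation bound in Lemma 5. Then apply Lemma 5, and work from now on at $\theta_c+2\varepsilon\le\theta$, in the frame obtained.

The translation changes each coordinate by at most $s$. So $[s,b+5s]\times[-s,b+s]$ is crossed with probability at least $1-\eta$. Put $m=b+2s$. By symmetry, every $(m+2s)\times m$ rectangle with even corners is crossed in either specified lengthwise direction with probability at least $1-\eta$. Also $m/s\le C_0+2$ and $5m\le e^{C/(\theta-\theta_c)}$.

*Longer rectangles.* Let $a\ge m$ be even. Suppose paths $\alpha$ and $\beta$ cross $[0,a]\times[0,m]$ and $[a-m,a+2s]\times[0,m]$ from left to right. Suppose also that their common square is crossed both upward and downward.

The final part of $\alpha$ crosses this square and meets both vertical paths. Take that part together with the portions of the vertical paths after the meeting points. This is a connected set joining the top and bottom of the square, and all of it is reachable from the start of $\alpha$. It must meet $\beta$. Hence $[0,a+2s]\times[0,m]$ is crossed.

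After a bounded number of such extensions, a $5m\times m$ rectangle is crossed with probability at least $1-C\eta$, where $C$ is absolute.

*Rings.* Call the block $[0,5m]^2$ *good* if the four rectangles of width $m$ along its sides are crossed in the counterclockwise direction. Consecutive crossings meet in the corner squares. They form a closed path, which we call a *ring*, whose four arcs run between corner squares within the four rectangles. Choose one ring by a fixed rule. Its $\ell^\infty$ diameter is at most $5m$.

Let block $(i,j)$ be the translate of this block by $2m(i+j,i-j)$. Rings of adjacent good blocks intersect. For example, the right arc of ring $(0,0)$ crosses $[4m,5m]\times[2m,3m]$ vertically. The bottom arc of ring $(1,0)$ and the top arc of ring $(0,1)$ each cross that square horizontally.

Blocks at graph distance more than two are disjoint. By Liggett et al. (1997), a site process of fixed dependence range with marginals close enough to one dominates independent percolation of any prescribed density below one. We choose $\eta$ so that this density is close to one.

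The standard Peierls estimate then gives the following. With probability at least $1-Ce^{-cr}$, a given block is surrounded, at distance between $r$ and $2r$, by a circuit of good blocks connected to infinity. In particular, the infinite cluster of good blocks is unique. Let $\mathcal B$ be the union of its rings. Property (B1) holds for $R\ge5m$.

Following the rings from one intersection to the next along such a circuit gives a closed path that tracks the circuit within distance $Cm$. When $r$ exceeds a constant, this path winds around the central block. Taking $r$ to be a small constant multiple of $d/m$ proves the last assertion of the lemma, and (B2) follows. ∎

### Proof of Theorem 2

The upper bound follows from Theorem 1(a). For the lower bound, we define passages that no explorer can use infinitely often. We then show that closing them raises the percolation threshold by at least $e^{-CR}$. Throughout, $\theta$ is moderate.

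*Tunnels.* Put $g=2R+2q$, $M=g+3$ and $r=g+5$. Let $D(z,j)$ be the $\ell^1$ ball of radius $j$. Call the points $(iM,jM)$ with $i+j$ odd *centers*. Every cell is within $\ell^1$ distance $M$ of a center. For distinct centers $z,z'$, the balls $D(z,r)$ and $D(z',g)$ are disjoint. No $D(z,g)$ contains the origin.

A center $z$ carries a *tunnel* if the following hold, in coordinates relative to $z$.

- Every cell $(i,j)\in D(z,g)$ with $j\ne0$, and with $|j|=1$ or $|i|+|j|=g$, is a wall.
- Read in one of the two directions, the horizontal axis of $D(z,g)$ has levels
$$1,2,\dots,q,\ \underbrace{1,\dots,1}_{2R+q},\ *,\ \underbrace{1,\dots,1}_{2R},\ 1,2,\dots,q,\ 1,2,\dots,q .$$

The cell $*$ is $z$ itself. It is unconstrained, and we call it the *door*.

A tunnel can be entered only at the ends of its axis. From the far end, an agent can walk down the last ramp but no further, and it cannot see the door from there. So an explorer first sees the door from the flat stretch before it, after dropping off the first ramp. If the door is a wall, the explorer is trapped there and sees no further doors.

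Condition on all cells other than the centers. This determines the tunnels, and their doors are still independently walls with probability $w$. An explorer therefore sees more than $j$ doors with probability at most $(1-w)^j$. In particular,
$$\text{every explorer almost surely visits only finitely many doors.}\tag{4}$$

Let the *sealed* terrain be obtained by turning every door into a wall. If an explorer visits infinitely many cells, König's lemma gives an infinite self-avoiding path among them. By (4), a tail of this path lies in the sealed terrain. It remains to show that no cell reaches infinitely many cells in the sealed terrain at $\theta_c+e^{-CR}$.

*Interpolation.* Mark each center independently with probability $\lambda$, and turn the doors of marked tunnels into walls. Fix a cell $v$ and a large $n$. Call a center $z$ *interior* if $D(z,r)\subset B(v,n)\setminus\{v\}$.

Assign each move to a center within $\ell^1$ distance $M$ of its starting cell. Give moves assigned to interior centers the climbing limit $\theta\in[\theta_c-\kappa,\theta_c+\kappa]$, and give all other moves the limit $\theta_c+\kappa$. Let $A$ be the event that a path leads from $v$ out of $B(v,n)$, and let $f(\theta,\lambda)$ be its probability.

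The proof of (2) shows that $\partial_\theta f$ is the sum of $J_e$ over moves assigned to interior centers. Russo's formula gives $-\partial_\lambda f=\sum_z\mathbb P(\mathrm{Piv}_z)$, where $\mathrm{Piv}_z$ is the event that $A$ holds with $z$ unmarked and fails with $z$ marked. We will show that, for $e$ assigned to an interior center $z$,
$$J_e\le e^{CR}\,\mathbb P(\mathrm{Piv}_z).\tag{5}$$

*Isolating an entrance and an exit.* Let $a\ne b$ be cells at $\ell^1$ distance $r$ from $z$. Define $F_{a,b}$ as the event that, when all cells of $D(z,r)\setminus\{a,b\}$ are made walls, $v$ reaches $a$, $b$ reaches the complement of $B(v,n)$, and $A$ fails.

If $e$ is pivotal and its endpoints are not walls, then some $F_{a,b}$ occurs. To see this, open $e$, take a self-avoiding path witnessing $A$, and let $a,b$ be its first and last cells in $D(z,r)$. They are distinct because both endpoints of $e$ lie in $D(z,r-1)$. The event $F_{a,b}$ does not depend on the cells of $D(z,r)\setminus\{a,b\}$, so
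$$J_e\le\sum_{a,b}\mathbb P(F_{a,b}).$$

Lowering $a$ and raising $b$ preserves $F_{a,b}$. It keeps a path to $a$ and a path from $b$. It opens only moves into $a$, which is already reached, and moves out of $b$, which is not reached. By (1), the event that $F_{a,b}$ holds with $a$ at level $1$ and $b$ at level $q$ has probability at least $\kappa^2\mathbb P(F_{a,b})$.

*Building a tunnel.* We first choose two disjoint lattice routes in the shell $D(z,r)\setminus D(z,g)$, from $a$ and $b$ to the cells $z\pm(g+1,0)$ in some order.

Two distinct cells of an $\ell^1$ sphere of radius at least two have distinct neighbors on the next smaller sphere. Step inward in this way, stopping each route when it meets the cycle formed by the sphere of radius $g+1$ and the sphere of radius $g+2$ without its four tips. Then finish along disjoint arcs of this cycle.

Prescribe level $1$ on the route from $a$, level $q$ on the route from $b$, and walls on the rest of the shell. Prescribe a tunnel at $z$ directed from the first route to the second, with its door at level $1$. Apart from $a$ and $b$, this constrains $O(R)$ cells on which $F_{a,b}$ does not depend. It therefore has conditional probability at least $e^{-CR}$.

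If $z$ is unmarked, there is now a path from $a$ through the tunnel to $b$, so $A$ holds. If $z$ is marked, the door is a wall. Neither the first route nor the tunnel's entrance allows a step onto the second route or the tunnel's exit, since that step would go from level $1$ to level $q$. The route from $a$ leaves $D(z,r)$ only at $a$. So $A$ fails, and $\mathrm{Piv}_z$ occurs. Summing over the $O(R^2)$ pairs $(a,b)$ proves (5).

*Conclusion.* Each center is assigned $O(R^2)$ moves. Thus
$$\partial_\theta f\le-\Lambda\,\partial_\lambda f$$
for some $\Lambda=e^{CR}\ge1/\kappa$ independent of $v$ and $n$. The function $f$ is a polynomial in $\lambda$ whose coefficients are absolutely continuous in $\theta$. We may therefore integrate along a line to obtain
$$f\Big(\theta_c+\frac1{2\Lambda},\,1\Big)\le f\Big(\theta_c-\frac1{2\Lambda},\,0\Big).$$

The event on the right requires a path at a subcritical climbing limit from $B(v,3r)$ to the complement of $B(v,n-3r)$. Its probability tends to zero as $n\to\infty$. The left side is at least the probability that $v$ reaches infinitely many cells in the sealed terrain at $\theta_c+1/(2\Lambda)$. That probability is therefore zero.

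By monotonicity the same holds at smaller limits. Limits below $\theta_c$ need no argument, so $\theta_R^0\ge\theta_c+1/(2\Lambda)$. ∎

### Proof of Theorem 3

Constants may now depend on $\theta$. Let $\mathcal B$ be the backbone of Lemma 4, and let $\mathcal K$ be its communicating class. Then $\mathcal S\subset\mathcal K$.

By (B2), a path that visits infinitely many cells meets $\mathcal B$ at arbitrarily late times. It therefore stays in $\mathcal K$ after the first meeting. Hence $\mathcal K$ is the only infinite class, and by the ergodic theorem it has density $\rho_\infty$. A single path can visit all of $\mathcal K$, which proves the first assertion.

*Upper bound.* Suppose $x\in\mathcal K$ and a closed path $\Gamma\subset\mathcal B\cap B(x,R/2)$ winds around $x$. A path from $x$ to a distant cell meets $\Gamma$ before leaving this box. A path back to $x$ meets $\Gamma$ after entering the box for the last time. Joining these pieces along $\Gamma$ gives a short closed path through $x$ that meets $\mathcal B$.

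Therefore $x\in\mathcal S$ and $\mathrm{cl}(x)=\mathcal S$. By Lemma 4, such a $\Gamma$ exists except with probability $Ce^{-cR}$, uniformly in $x$. This gives the upper bound on $\rho_\infty-\rho_R$. Taking $x=0$ gives the last assertion of the theorem.

*Lower bound.* Good blocks dominate independent percolation of density close to one, so they percolate in half-planes. Two distant half-planes give two disjoint, infinite, strongly connected subsets of $\mathcal B$. By König's lemma, one contains a self-avoiding path coming from infinity, and the other contains one going to infinity. Joining the first to the second by a shortest path gives a doubly infinite self-avoiding path. By translation invariance, a given cell lies on such a path with some probability $c>0$ that does not depend on $R$.

Increase $q$ so that $\theta$ is moderate, and define tunnels as in the proof of Theorem 2. If such a path passes through a center $z$, it has distinct first and last cells in $D(z,r)$. So for some pair $a\ne b$ at distance $r$ from $z$, the following has probability at least $c/R^2$: there are paths from infinity to $a$ and from $b$ to infinity that otherwise avoid $D(z,r)$.

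This event is preserved by lowering $a$ and raising $b$, and it does not depend on the other cells of $D(z,r)$. Building a tunnel as before shows that, with probability at least $e^{-CR}$, the center $z$ is a door on a path from infinity to infinity. Both ends of that path meet $\mathcal B$, so the door belongs to $\mathcal K$.

Centers have density $1/(2M^2)$. By the ergodic theorem, the doors in $\mathcal K$ almost surely have density at least $e^{-CR}$. On the other hand, Theorem 1(a) and (4) show that, with positive probability, $\mathcal S$ contains only finitely many doors. The densities of $\mathcal K$ and $\mathcal S$ are almost surely constant, so $\rho_\infty-\rho_R\ge e^{-CR}$. ∎
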